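# Sequential Subspace Search Under a Norm Constraint: An Exact Spectral Threshold for Trapping by Random Tie-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential subspace search optimises a functional over a succession of affine subspaces, each passing through the incumbent and spanned by draws from a Gaussian process. Shilton et al. (2020) bound its regret for objectives of finite effective dimension, but their bound omits the $L_2$-norm constraint in their problem statement. We show that with this constraint, and with ties broken uniformly at random, the search need not converge, and we find the exact threshold.

Assume that the covariance eigenvalues $\lambda_j$ are positive, are $O(j^{-\tau})$ for some $\tau>1$, and satisfy $\lambda_j^{1/j}\to\rho$. A stalled incumbent performs a hit-and-run walk $w_s$ in the unit ball of a Hilbert space. We prove that $\liminf_s\|w_s\|=\rho$ almost surely. It follows that $\sqrt{1-\rho^2}$ is the critical radius for escaping a flat region around the origin. When the subspace dimension exceeds the effective dimension, isolated local maxima can also be traps. In that case a search with tolerance $\epsilon>0$ almost surely reaches regret $\epsilon$ on every continuous objective if and only if $\rho=0$.

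## 1 Introduction

In functional optimisation the unknown is a curve or a surface, such as a heating schedule or a wing profile. Its size is usually limited, and only a few of its features may affect the objective. These two facts interact: components that the objective cannot see still count against the limit on size.

The $S^3$-BFO algorithm of Shilton et al. (2020) combines REMBO (Wang et al. 2016) with LineBO (Kirschner et al. 2019). An outer loop draws $d$ directions from a Gaussian process, and an inner loop optimises over the subspace that they span through the incumbent. For effective dimension $d_e$, their Theorem 1 bounds the regret after $s$ outer iterations, with probability $1-\delta$, by

$$O\Big(\mathbf 1_{d<d_e}\big(\tfrac1s\log\tfrac1\delta\big)^{2/(d_e-d)}+\epsilon\Big). \tag{1}$$

The inner loop enters only through its accuracy $\epsilon$, and the theorem is stated without the norm constraint. In finite dimensions, constraints do not prevent convergence. Cartis, Massart and Otemissov (2020, 2021) prove almost sure convergence of random embeddings in a box, for Lipschitz objectives with a strictly feasible optimum, and they allow the centres to be chosen adaptively. Known failures of related methods come from step-size rules (Huang and Zhang 2026) or from corners of the feasible set (Poirion, Pokutta and Takeda 2026).

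In this paper we ask whether such guarantees extend to a ball in function space. For inner loops that break ties uniformly at random, the answer is governed by the number $\rho=\lim_j\lambda_j^{1/j}$ attached to the experimenter's covariance. If $\rho>0$, then no term tending to zero can replace the first term of (1), for any $d$, even with an exact inner loop. The periodised squared exponential covariance has $\rho=0$ for curves, $0<\rho<1$ for surfaces and $\rho=1$ for three-dimensional fields, so every regime occurs.

Our approach represents the stalled incumbent by a random walk on the orthogonal group of a Hilbert space. Its recurrence problem resembles those for walks on countable groups with rarely used generators (Flatto and Pitt 1974; Lawler 1995). We show that the walk forgets its starting point by adapting the entropy method of Avez and of Kaimanovich and Vershik (1983), in the quantitative form of Benjamini et al. (2015). Gaussian smoothing keeps the entropy finite, as in Breuillard and Varjú (2020). The matching bound combines a second moment estimate with concentration of measure, a device used by Frieze (1990).

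### 1.1 Notation

$P_U$ is the orthogonal projection onto $U$, and $P_U^\perp=I-P_U$. We write TV for total variation distance, KL for relative entropy and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Positive constants $K,c$ may change from line to line. Events indexed by $s$ hold *with high probability* (whp) if, for some $c>0$, their probability is at least $1-s^{-c}$ for all large $s$. By Borel–Cantelli, such events almost surely hold at all large powers of two.

## 2 Problem Statement

After rescaling, the problem posed by Shilton et al. is

$$\max_{g\in\mathbb B}f(g),\qquad \mathbb B=\{g\in L_2(\mathbb A):\|g\|\le1\}, \tag{2}$$

where $L_2(\mathbb A)$ is separable and infinite-dimensional. The regret of $b\in\mathbb B$ is $\max_{\mathbb B}f-f(b)$. We want to know which obstacles sequential subspace search overcomes on (2), given unlimited time.

## 3 Background

### 3.1 Gaussian Processes

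A draw from $\mathcal{GP}(0,\kappa)$ is a Gaussian vector $\mathcal N(0,C)$, where $C$ is the integral operator with kernel $\kappa$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues and $e_1,e_2,\dots$ its orthonormal eigenvectors. All our results use the following assumption.

**Assumption 1.** $C$ is injective, $\lambda_j=O(j^{-\tau})$ for some $\tau>1$, and the limit $\rho=\lim_j\lambda_j^{1/j}\in[0,1]$ exists.

Injectivity means that $\mathcal N(0,C)$ has full support.

### 3.2 Hit-and-Run

Let $H$ be an infinite-dimensional separable Hilbert space, $C$ a covariance on $H$, and $m\ge1$. The *hit-and-run walk* starts at any $w_0$ in the closed unit ball. At step $s$ it draws the span $V_s$ of $m$ independent $\mathcal N(0,C)$ vectors. It then draws $w_s$ uniformly from the intersection of $w_{s-1}+V_s$ with the ball. In finite dimensions, with $m=1$ and isotropic directions, this is the sampler of Smith (1984).

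## 4 Method

### 4.1 Modelling the Objective

We take $f(g)=F(P_{\mathbb T}g)$, where $\mathbb T$ is a subspace of finite dimension $d_e\ge1$ and $F$ is continuous on its unit ball. We call $x=P_{\mathbb T}g$ the *effective coordinate* of $g$. The feasible functions with effective coordinate $x$ form a ball in $x+\mathbb T^\perp$ of radius

$$R(x)=\sqrt{1-\|x\|^2}.$$

### 4.2 The Algorithm

Start from $b_0=0$. For $s=1,2,\dots$:

1. Let $V_s$ be the span of $d$ independent draws from $\mathcal{GP}(0,\kappa)$.
2. Run the inner loop on the *section* $\mathbb U_s=(b_{s-1}+V_s)\cap\mathbb B$ to obtain $b_s$. Write $x_s=P_{\mathbb T}b_s$.

We consider two inner loops.

**Rule A** (any $d\ge1$). Return a maximiser of $f$ on $\mathbb U_s$. If $f$ is constant on $\mathbb U_s$, choose it uniformly.

**Rule B** ($d>d_e$, tolerance $\epsilon\ge0$). If $\max_{\mathbb U_s}f\le f(b_{s-1})+\epsilon$, set $x_s=x_{s-1}$. Otherwise let $x_s$ be the effective coordinate of a maximiser. Return a uniform point of $\{g\in\mathbb U_s:P_{\mathbb T}g=x_s\}$.

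Rule A is exact and Rule B has accuracy $\epsilon$. When $d>d_e$, ties arise for generic objectives, because $f$ is constant along $d-d_e$ directions of every section. If $\epsilon=0$ and the best effective coordinate is unique, Rule B simply returns a uniformly random maximiser.

## 5 Convergence Analysis

We first describe the motion of a stalled incumbent, and then its effect on the outer loop.

### 5.1 Inner-Loop Drift

The search tests more directions than those in which a stalled incumbent moves. To allow for this, let $\tilde V_s\supseteq V_s$ be subspaces of uniformly bounded dimension. The pairs $(V_s,\tilde V_s)$ are identically distributed, and each is independent of the past.

**Theorem 1.** *Under Assumption 1, for every $m\ge1$ and every $w_0$, the hit-and-run walk almost surely satisfies*

$$\liminf_{s\to\infty}\|w_s\|=\liminf_{s\to\infty}\operatorname{dist}(w_s,\tilde V_{s+1})=\rho .$$

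*Moreover, if $0<\rho<r<1$, then almost surely*

$$\#\{t\le s:\|w_t\|\le r\}=s^{\,1-\log r/\log\rho+o(1)}.$$

**Proof:** See Supplementary A. ∎

The following heuristic explains the constant. By time $\rho^{-n}$ the walk has spread over about $n$ eigendirections. A uniform point of an $n$-dimensional ball has norm at most $r$ with probability $r^n$. The expected number of such visits is then $(r/\rho)^n$, which grows exactly when $r>\rho$.

### 5.2 Outer-Loop and Overall Convergence

The first consequence concerns flat regions and holds for every $d$ and $d_e$.

**Theorem 2.** *Use Rule A under Assumption 1. Let $F\ge0$ be not identically zero, and put $r_F=\inf\{\|x\|:F(x)>0\}$.*

*(a) If $r_F<\sqrt{1-\rho^2}$, then almost surely $f(b_s)>0$ for some $s$.*

*(b) If $r_F>\sqrt{1-\rho^2}$, then with positive probability $f(b_s)=0$ for all $s$. For fixed $C$, $d$ and $\mathbb T$ with $\rho>0$, this probability tends to one as $r_F\to1$.*

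Part (b) includes smooth objectives with a unique, non-degenerate, interior maximiser in $\mathbb T$. For $d>d_e$ no flat region is needed.

**Theorem 3.** *Let $d>d_e$ and use Rule B under Assumption 1.*

*(a) Suppose that $x^\circ$ maximises $F$ on $\{x:R(x)\ge R_0\}$, where $0\le R_0<\rho R(x^\circ)$. Then with positive probability $f(b_s)\le F(x^\circ)$ for all $s$.*

*(b) Almost surely, if $x_s$ is eventually constant with value $x_\infty$, then $F(x)\le F(x_\infty)+\epsilon$ for every $x$ with $R(x)>\rho R(x_\infty)$.*

Thus a stalled search is certain to move if a sufficiently better point has more than a fraction $\rho$ of the current radius $R$. It may stay for ever if the better points all lie beyond that threshold by some margin.

**Corollary 1.** *Let $d>d_e$ and use Rule B under Assumption 1.*

*(a) Let $\epsilon>0$. The regret is almost surely eventually at most $\epsilon$, for every continuous $F$, if and only if $\rho=0$.*

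*(b) Let $\rho>0$ and $\epsilon\ge0$. Draw $F$, independently of the search, from a Gaussian process with full support among continuous functions on the unit ball of $\mathbb T$. Then with positive probability the regret exceeds $\epsilon+1$ at every iteration.*

**Proof:** Theorems 2 and 3 and Corollary 1 are proved in Supplementary B. ∎

Note that for $d>d_e$ the bound (1) asserts that a single outer iteration suffices. In the setting of Corollary 1(b), infinitely many do not.

The treatment of ties matters. Suppose instead that $b_s=b_{s-1}$ unless the section offers an improvement larger than $\epsilon>0$, in which case a maximiser is returned. The incumbent then changes finitely often. From a fixed incumbent, each section meets a given non-empty open subset of $\mathbb B$ with fixed positive probability. So the regret is almost surely eventually at most $\epsilon$, whatever $\rho$ is.

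For $\rho>0$, therefore, no convergence guarantee for (2) can depend on the inner loop through its accuracy alone. Our theorems do not cover the particular rule in Algorithm 2 of Shilton et al., which keeps the best noisy observation so far.

## 6 Examples

Take $\mathbb A=[0,1]^\nu$ and periodise a stationary covariance of length-scale $\gamma$. By Poisson summation, the eigenvalues are the values of its Fourier transform at $k\in\mathbb Z^\nu$. Counting lattice points gives $\rho$.

| Covariance | $\nu$ | Eigenvalue at $k$, up to constants | $\rho$ |
|---|---|---|---|
| Squared exponential | 1 | $\exp(-2\pi^2\gamma^2\lvert k\rvert^2)$ | $0$ |
| Squared exponential | 2 | same | $e^{-2\pi\gamma^2}$ |
| Squared exponential | $\ge3$ | same | $1$ |
| $(1+(a-a')^2/\gamma^2)^{-1}$ | 1 | $\exp(-2\pi\gamma\lvert k\rvert)$ | $e^{-\pi\gamma}$ |
| Matérn | any | $(1+\lvert k\rvert)^{-p}$ with $p>\nu$ | $1$ |

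In the second row, $\gamma=0.3$ gives a critical radius $\sqrt{1-\rho^2}\approx0.82$ in Theorem 2. When $\rho=1$, a flat region of any positive radius can trap the search.

## 7 Conclusion

Under Assumption 1, the closest that hit-and-run keeps returning to the centre of a Hilbert ball is exactly the geometric decay rate of the covariance eigenvalues. With uniform tie-breaking, this rate sets the threshold at which norm-constrained subspace search can be trapped. We have not treated equality in the thresholds, or spectra for which $\lambda_j^{1/j}$ has no limit.

## References

- Benjamini, I., Duminil-Copin, H., Kozma, G. and Yadin, A. (2015). Disorder, entropy and harmonic functions. *Ann. Probab.* 43.
- Breuillard, E. and Varjú, P. (2020). Entropy of Bernoulli convolutions and uniform exponential growth of linear groups. *J. Anal. Math.* 140.
- Cartis, C., Massart, E. and Otemissov, A. (2020). Constrained global optimization of functions with low effective dimensionality using multiple random embeddings. arXiv:2009.10446.
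- Cartis, C., Massart, E. and Otemissov, A. (2021). Global optimization using random embeddings. arXiv:2107.12102.
- Flatto, L. and Pitt, J. (1974). Recurrence criteria for random walks on countable Abelian groups. *Illinois J. Math.* 18.
- Frieze, A. (1990). On the independence number of random graphs. *Discrete Math.* 81.
- Huang, C. and Zhang, Z. (2026). Non-convergence analysis of probabilistic direct search. arXiv:2606.01320.
- Kaimanovich, V. and Vershik, A. (1983). Random walks on discrete groups: boundary and entropy. *Ann. Probab.* 11.
- Kirschner, J., Mutný, M., Hiller, N., Ischebeck, R. and Krause, A. (2019). Adaptive and safe Bayesian optimization in high dimensions via one-dimensional subspaces. arXiv:1902.03229.
- Lawler, G. (1995). Recurrence and transience for a card shuffling model. *Combin. Probab. Comput.* 4.
- Poirion, P.-L., Pokutta, S. and Takeda, A. (2026). Random-subspace Frank–Wolfe over strongly convex sets. arXiv:2605.24819.
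- Shilton, A., Gupta, S., Rana, S. and Venkatesh, S. (2020). Sequential subspace search for functional Bayesian optimization incorporating experimenter intuition. arXiv:2009.03543.
- Smith, R. L. (1984). Efficient Monte Carlo procedures for generating points uniformly distributed over bounded regions. *Oper. Res.* 32.
- Wang, Z., Hutter, F., Zoghi, M., Matheson, D. and de Freitas, N. (2016). Bayesian optimization in a billion dimensions via random embeddings. *J. Artif. Intell. Res.* 55.

## Supplementary A: Convergence Analysis – Proof of Theorem 1

### A.1 Preliminaries

**Lifting to a sphere.** Put $\mathcal H=\mathbb R^2\oplus H$ and fix a unit vector $u\in\mathbb R^2$. Define

$$W_s=\mathbb R^2\oplus V_s,\qquad \tilde W_s=\mathbb R^2\oplus\tilde V_s,\qquad E_n=\mathbb R^2\oplus\operatorname{span}(e_1,\dots,e_n).$$

Write $\mathrm O(W)$ for the orthogonal maps of $\mathcal H$ that fix $W^\perp$ pointwise. Given $(V_s,\tilde V_s)$, draw $O_s$ from Haar measure on $\mathrm O(W_s)$. Set

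$$X_s=O_s\cdots O_1,\qquad z_0=\sqrt{1-\|w_0\|^2}\,u+w_0,\qquad z_s=X_sz_0 .$$

A uniform point on a sphere in $\mathbb R^{m+2}$ projects to a uniform point of the ball in $\mathbb R^m$. Hence $w_s=P_Hz_s$ is the hit-and-run walk. With $Q_t=\|P_{\tilde W_{t+1}}z_t\|$ we have

$$Q_t^2=1-\operatorname{dist}(w_t,\tilde V_{t+1})^2\ \ge\ 1-\|w_t\|^2\ \ge\ \langle u,z_t\rangle^2. \tag{3}$$

Moving $z_0$ by a distance $\eta$ moves every $z_t$ by exactly $\eta$. At arbitrarily small cost we may therefore assume that $z_0$ lies in some $E_{n_0}$.

**Gaussian smoothing.** Let $A$ be a random element of a separable Hilbert space. Its *observation* is obtained by adding independent standard normal variables to its coordinates in an orthonormal basis. Denote the law of the observation by $[A]$. We use two standard facts.

- **(G1)** TV and KL between $[A]$ and $[A']$ are unchanged when one bijective affine isometry is applied to both $A$ and $A'$. They do not increase under a linear map $\Pi$ with $\Pi\Pi^*=I$. Indeed, such linear maps extend almost surely to observations and send white noise to white noise.
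- **(G2)** For deterministic $A,A'$ we have $\mathrm{KL}([A]\,\|\,[A'])=\frac12\|A-A'\|^2$. For random $A,A'$, Pinsker's inequality and convexity give $\mathrm{TV}([A],[A'])\le\mathbb E\|A-A'\|$. The mutual information between $A$ and its observation is at most $\frac12\mathbb E\|A\|^2$.

**The sphere.** Let $v$ be uniform on the unit sphere of $\mathbb R^n$.

- **(S1)** Fix $q\in(0,1)$ and $k\ge1$. For a unit vector $y$ and a $k$-dimensional subspace $U$, both $\Pr(\langle v,y\rangle\ge q)$ and $\Pr(\|P_Uv\|\ge q)$ are $(1-q^2)^{n/2+o(n)}$. This follows from the beta density.
- **(S2)** (Lévy.) If $\Phi$ is 1-Lipschitz, then $\Pr(|\Phi(v)-\operatorname{med}\Phi|\ge\eta)\le2e^{-(n-2)\eta^2/2}$.

### A.2 The Walk Forgets Its Starting Point

Let $N(s)=1+\sum_j\min(1,s\lambda_j)$.

**Lemma 1.** *We have $\mathbb E\|X_s-I\|_{\rm HS}^2\le KN(s)$. For every unit $y\in E_n$,*

$$\mathbb E\|P_{E_n}^\perp X_s^*y\|^2\le Ks\sum_{j>n}\lambda_j .$$

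**Proof:** The $i$-th coordinates of the $m$ draws spanning $V_1$ form a vector $\sqrt{\lambda_i}\,\xi_i$, where the $\xi_i$ are independent and standard normal in $\mathbb R^m$. Thus

$$\|P_{V_1}e_j\|^2=\lambda_j\,\xi_j^{\rm T}\Big(\sum_i\lambda_i\xi_i\xi_i^{\rm T}\Big)^{-1}\xi_j\le\frac{\lambda_j}{\lambda_{m+2}}\,\xi_j^{\rm T}\Big(\sum_{i\le m+2}\xi_i\xi_i^{\rm T}\Big)^{-1}\xi_j .$$

The inverse Wishart matrix on the right has mean $I$, and it is independent of $\xi_j$ when $j>m+2$. For $j\le m+2$ use $\|P_{V_1}e_j\|\le1$. This gives $\mathbb E\|P_{V_1}e_j\|^2\le K\lambda_j$ for all $j$.

Put $M=\mathbb EP_{W_1}$, so that $0\preceq M\preceq I$. Then $\mathbb EO_1=I-M$ and $\mathbb EX_s=(I-M)^s$. Since $I-(I-M)^s\preceq sM$,

$$\mathbb E\|(X_s-I)e_j\|^2=2\langle e_j,(I-(I-M)^s)e_j\rangle\le K\min(1,s\lambda_j).$$

Summing over $j$ and adding the two extra coordinates proves the first claim. The second follows because $\langle X_s^*y,e_j\rangle=\langle y,(X_s-I)e_j\rangle$ for $j>n$. ∎

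**Lemma 2.** *Let $s,n\ge1$, $\beta\ge1$ and $\Delta=N(s)/(s\lambda_n)$. For all unit vectors $v,v'\in E_n$,*

$$\mathrm{TV}([\beta X_sv],[\beta X_sv'])\le K\beta\Delta^{1/4},$$

*where $K$ depends only on $C$ and $m$.*

**Proof:** We may assume that $\Delta\le1$ and, by the triangle inequality, that $v'=u$.

*Step 1: a time at which little entropy is gained.* Work in the Hilbert space of Hilbert–Schmidt operators on $\mathcal H$. Let $J_t$ be the mutual information between $\beta(X_t-I)$ and its observation. Then $J_0=0$, and $J_s\le K\beta^2N(s)$ by (G2) and Lemma 1. Choose $1\le t\le s$ with

$$J_t-J_{t-1}\le K\beta^2N(s)/s .$$

Let $X$ and $O$ be independent copies of $X_{t-1}$ and $O_1$, so that $XO$ has the law of $X_t$. For orthogonal $g$ with $g-I$ of finite rank, put $\pi_g=[\beta(Xg-I)]$. Let $\bar\pi=\mathbb E\pi_O$.

For another such map $k$, the affine isometry $A\mapsto Ak+\beta(k-I)$ sends $\beta(Xg-I)$ to $\beta(Xgk-I)$. Let $Y$ be the observation of $\beta(XO-I)$. By (G1), the conditional mutual information $\mathcal I(X;Y\mid O)$ equals $J_{t-1}$. The chain rule gives

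$$J_t-J_{t-1}=\mathcal I(O;Y)=\mathbb E\,\mathrm{KL}(\pi_O\,\|\,\bar\pi).$$

By Pinsker's inequality,

$$2\,\mathbb E\,\mathrm{TV}(\pi_O,\bar\pi)\le\delta:=K\beta\sqrt{\lambda_n\Delta}. \tag{4}$$

*Step 2: a length function.* Define $\ell(g)=\mathrm{TV}(\pi_g,\pi_I)$. The same isometry gives $\mathrm{TV}(\pi_{gk},\pi_k)=\ell(g)$, and hence

$$\ell(gk)\le\ell(g)+\ell(k).$$

Condition on the subspace $W$ on which $O$ acts. For $g\in\mathrm O(W)$, both $O$ and $gO$ are Haar distributed. Since $\ell(g)=\mathrm{TV}(\pi_{gO},\pi_O)$, the triangle inequality gives $\ell(g)\le2\,\mathbb E[\mathrm{TV}(\pi_O,\bar\pi)\mid W]$. Put

$$L(h)=\sup\{\ell(g):g\in\mathrm O(\mathbb R^2\oplus\mathbb Rh)\}.$$

Taking $h$ to be the first draw used to form $W$, (4) shows that $\mathbb EL(h)\le\delta$ for $h\sim\mathcal N(0,C)$.

*Step 3: a short product that moves $u$ close to $v$.* Write $v=v_0+\chi y$, where $v_0\in\mathbb R^2$, $0\le\chi\le1$, and $y$ is a unit vector in $\operatorname{span}(e_1,\dots,e_n)$. Consider the set

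$$G=\{h:\ L(h)\le10\delta,\ \ \|h\|\le K_1,\ \ \|P_{\mathbb Ry}^\perp h\|\ge1/K_1\}.$$

Some unit vector in $\operatorname{span}(e_1,e_2)$ is orthogonal to $y$, and the component of $h$ along it has variance at least $\lambda_2$. With Markov's inequality, this shows that $\Pr(h\in G)\ge0.8$ for some $K_1$ depending only on $C$.

Let $\mu=\sqrt{\lambda_n}\,\Delta^{1/4}$. The shift $\mu y$ has Cameron–Martin norm $\mu\|C^{-1/2}y\|\le1$, so it changes $\mathcal N(0,C)$ by at most $1/2$ in total variation. Hence $\Pr(h+\mu y\in G)\ge0.3$. We can therefore fix $h$ such that $h$ and $h'=h+\mu y$ both lie in $G$.

The angle $\phi\in(0,\pi/2]$ between the lines $\mathbb Rh$ and $\mathbb Rh'$ satisfies

$$\sin\phi=\frac{\mu\|P_{\mathbb Ry}^\perp h\|}{\|h\|\|h'\|}\in[\mu/K_1^3,\ K_1\mu].$$

Let $\sigma_h$ be the reflection that negates $h$. The product $\sigma_{h'}\sigma_h$ rotates the plane $\operatorname{span}(h,y)$ by $2\phi$ and fixes its orthogonal complement. Some power $k\le\pi/\phi$ of it therefore moves $h/\|h\|$ to within $2\phi$ of $y$.

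Choose $g_0\in\mathrm O(\mathbb R^2\oplus\mathbb Rh)$ with $g_0u=v_0+\chi h/\|h\|$, and put $g=(\sigma_{h'}\sigma_h)^kg_0$. Then

$$\|gu-v\|\le K\mu,\qquad \ell(g)\le10\delta(2k+1)\le K\delta/\mu .$$

*Step 4: conclusion.* The evaluation map $\Pi:A\mapsto Au$ satisfies $\Pi\Pi^*=I$. By (G1), $\mathrm{TV}([\beta Xgu],[\beta Xu])\le\ell(g)$. Adding (G2) gives

$$\mathrm{TV}([\beta Xv],[\beta Xu])\le K(\beta\mu+\delta/\mu)\le K\beta\Delta^{1/4}.$$

Finally, $X_s$ has the law of $X'X$ for an independent random orthogonal map $X'$. By (G1) and convexity, applying $X'$ does not increase the distance. ∎

**Lemma 3.** *Fix $0<\varrho<\rho$, $\eta>0$ and a unit vector $z_0\in E_{n_0}$. Let $n=\lceil\log s/\log(1/\varrho)\rceil$, and let $v$ be independent of the steps and uniform on the unit sphere of $E_n$. The sequences*

$$(P_{\tilde W_{t+1}}X_tz_0)_{s\le t<2s}\qquad\text{and}\qquad(P_{\tilde W_{t+1}}X_tv)_{s\le t<2s}$$

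*can be coupled so that whp all corresponding terms are within $\eta$.*

**Proof:** If $\rho<1$, then $N(s)=O(\log s)$ and $s\lambda_n=s^{1-\log\rho/\log\varrho+o(1)}$. If $\rho=1$, then $N(s)=O(s^{1/\tau})$ and $\lambda_n=s^{-o(1)}$. In both cases $\Delta\le s^{-c}$ for large $s$. With $\beta=\log s$, Lemma 2 and convexity give

$$\mathrm{TV}([\beta X_sz_0],[\beta X_sv])\le s^{-c}.$$

Condition on steps $s+1,\dots,2s$. Then $P_{\tilde W_{t+1}}X_t=\Pi_tX_s$ for fixed maps $\Pi_t$ onto $\tilde W_{t+1}$ with $\Pi_t\Pi_t^*=I$. Applying these maps to the observation of $\beta X_sz$ yields the vectors $\beta\Pi_tX_sz+\zeta_t$. Here each $\zeta_t$ is standard normal in a space of bounded dimension.

Couple the observations for $z=z_0$ and $z=v$ so that they agree whp. By a union bound, whp all the vectors $\zeta_t$ in both copies have norm at most $\eta\beta/2$. Divide by $\beta$. ∎

### A.3 Counting Visits

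For $0<\rho<1$ and $0\le q<1$, put

$$\alpha(q)=\frac{\log(1-q^2)}{2\log\rho}.$$

For $\rho=1$ and $q>0$, put $\alpha(q)=\infty$.

**Lemma 4.** *Let $\rho>0$, $0<q<1$ and $\theta<\alpha(q)$. For every unit $z_0$, whp*

$$\#\{s\le t<2s:Q_t\ge q\}\le s^{1-\theta}.$$

**Proof:** Choose $\varrho<\rho$ and $0<\eta<q/2$ such that

$$\theta':=\frac{\log(1-(q-2\eta)^2)}{2\log\varrho}>\theta .$$

Move $z_0$ by at most $\eta$ into some $E_{n_0}$ and apply Lemma 3. It then suffices to count the times with $\|P_{\tilde W_{t+1}}X_tv\|\ge q-2\eta$.

Given the steps, this norm is at most $\|P_Uv\|$, where $U=P_{E_n}X_t^*\tilde W_{t+1}$ has bounded dimension. By (S1) the expected count is at most $s^{1-\theta'+o(1)}$. Markov's inequality completes the proof. ∎

**Lemma 5.** *Let $0<\rho<1$, $0<q_0<1$, $\alpha_0:=\alpha(q_0)<1$ and $\eta>0$. For every unit $z_0$, whp*

$$\#\{s\le t<2s:\langle u,z_t\rangle\ge q_0-\eta\}\ge s^{1-\alpha_0-\eta}.$$

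**Proof:** Fix a small $\delta>0$. The constants $K$ in this proof do not depend on $\delta$, and $s$ is large in terms of $\delta$. Put

$$n_\pm=\lceil(1\pm\delta)\log s/\log(1/\rho)\rceil,\qquad y_t=X_t^*u,\qquad \mathcal Q=\{0,\delta,2\delta,\dots\}\cap[0,1).$$

*Step 1: most times are good.* Call $t\in[s,2s)$ *good* if $\|P_{E_{n_+}}y_t\|\ge1-\delta$ and

$$\#\{1\le k\le s:\langle y_t,y_{t+k}\rangle\ge q\}\le s^{(1-\alpha(q))_++\delta}\quad\text{for all }q\in\mathcal Q. \tag{5}$$

The first condition holds whp by Lemma 1, because $s\sum_{j>n_+}\lambda_j=s^{-\delta+o(1)}$.

For (5), note that $\langle y_t,y_{t+k}\rangle=\langle u,O_{t+k}\cdots O_{t+1}u\rangle$. As a sequence in $k$, this has the law of $\langle u,X_ku\rangle$. The case $q=0$ is trivial. For $q>0$, use (3) and apply Lemma 4 with $\theta=\alpha(q)-\delta/2$ to each dyadic block of $k$ starting above $s^{\delta/2}$. Count the smaller $k$ trivially. This proves (5) whp, uniformly in $t$.

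By Markov's inequality, whp at least $s/2$ times are good. Fix such a realisation of the steps.

*Step 2: two moments.* Let $v^+$ be uniform on the unit sphere of $E_{n_+}$. Let $A_t=\{\langle v^+,y_t\rangle\ge q_0\}$, and let $Z$ count the good $t$ for which $A_t$ occurs. By (S1), a spherical cap at level $p$ has probability $s^{-(1+\delta)\alpha(p)+o(1)}$. So for good $t$,

$$s^{-\alpha_0-K\delta}\le\Pr(A_t)\le s^{-\alpha_0},$$

and $\mathbb EZ\ge s^{1-\alpha_0-K\delta}$.

Fix a good $t$. Group the good $t'>t$ according to the largest $q\in\mathcal Q$ with $q\le\max(\langle y_t,y_{t'}\rangle,0)$. Group $q$ has at most $s^{(1-\alpha(q))_++\delta}$ members. We bound its contribution to $\sum_{t'}\Pr(A_t\cap A_{t'})$.

If $\alpha(q)\ge1$, the contribution is at most $s^{\delta-\alpha_0}\le s^{1-2\alpha_0+\delta}$.

If $\alpha(q)<1$, then $q<\sqrt{1-\rho^2}$. Put $q'=q+\delta$, so that $q'<1$ and $\alpha(q')\le\alpha(q)+K\delta$. On $A_t\cap A_{t'}$ we have $\langle v^+,y_t+y_{t'}\rangle\ge2q_0$, while $\|y_t+y_{t'}\|^2\le2(1+q')$. So $A_t\cap A_{t'}$ lies in a cap at level $p$, where $p^2=2q_0^2/(1+q')$. This cap is null if $p\ge1$. Otherwise the arithmetic–geometric mean inequality gives

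$$(1-q'^2)(1-p^2)=(1-q')(1+q'-2q_0^2)\le(1-q_0^2)^2 .$$

Equivalently, $\alpha(q')+\alpha(p)\ge2\alpha_0$. The contribution is therefore at most $s^{1-\alpha(q)+\delta-\alpha(p)}\le s^{1-2\alpha_0+K\delta}$.

Summing over the groups, the diagonal terms and $t$ gives $\mathbb EZ^2\le s^{2-2\alpha_0+K\delta}$. By the Paley–Zygmund inequality,

$$\Pr(Z\ge\tfrac12\mathbb EZ)\ge s^{-K\delta}.$$

*Step 3: concentration.* Decreasing $\eta$ if necessary, assume that $\eta<1-\alpha_0$. Put $k=\lceil s^{1-\alpha_0-\eta}\rceil$, so that $k\le\frac12\mathbb EZ$ when $\delta$ is small. Let $\Phi(v)$ be the $k$-th largest of the numbers $\langle v,y_t\rangle$ for $s\le t<2s$.

The function $\Phi$ is 1-Lipschitz, and $\Pr(\Phi(v^+)\ge q_0)\ge s^{-K\delta}$. Since $n_+$ has order $\log s$, (S2) forces its median to be at least $q_0-K\sqrt\delta$. A second use of (S2) gives $\Phi(v^+)\ge q_0-K\sqrt\delta$ whp.

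Let $v^-$ be the normalised projection of $v^+$ onto $E_{n_-}$. It is uniform on the unit sphere of $E_{n_-}$. We have $\mathbb E\|P_{E_{n_-}}^\perp v^+\|^2\le3\delta$, so (S2) gives $\|v^+-v^-\|\le K\sqrt\delta$ whp. Hence whp at least $k$ of the numbers

$$\langle u,X_tv^-\rangle=\langle v^-,y_t\rangle,\qquad s\le t<2s,$$

are at least $q_0-K\sqrt\delta$.

Choose $\delta$ so that $K\sqrt\delta\le\eta/3$. Move $z_0$ by at most $\eta/3$ into some $E_{n_0}$. Lemma 3, with $\varrho=\rho^{1/(1-\delta)}$ and accuracy $\eta/3$, transfers the conclusion from $v^-$ to $z_0$. ∎

The case $\rho=0$ needs only a form of Poincaré's recurrence argument.

**Lemma 6.** *If $\rho=0$, then $\liminf_t\|z_t-z_0\|=0$ almost surely.*

**Proof:** By approximation we may take $z_0\in E_{n_0}$. Fix $\eta\in(0,1)$ and $k_0\ge1$, and put

$$p=\Pr(\|z_k-z_0\|>4\eta\text{ for all }k\ge k_0).$$

Let $y_t=X_t^*z_0$. Call $t$ *terminal* if $\|y_{t+k}-y_t\|>4\eta$ for all $k\ge k_0$. Since $\|y_{t+k}-y_t\|=\|O_{t+k}\cdots O_{t+1}z_0-z_0\|$, each $t$ is terminal with probability $p$.

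For $n\ge n_0$, cover the unit ball of $E_n$ by at most $(3/\eta)^{n+2}$ balls of radius $\eta$. Consider the times at which $y_t$ is within $\eta$ of $E_n$. Two such vectors that project into the same ball are within $4\eta$ of each other, so each ball accounts for at most $k_0$ terminal times. Lemma 1 bounds the expected number of the other times $t\le s$. Hence

$$sp\le k_0(3/\eta)^{n+2}+K\eta^{-2}s^2\sum_{j>n}\lambda_j .$$

Take $s=\lceil(4/\eta)^n\rceil$, divide by $s$, and let $n\to\infty$. As $\rho=0$, the tail sum decays faster than any geometric sequence. Thus $p=0$. ∎

### A.4 Completing the Proof

If $\rho>0$ and $\sqrt{1-\rho^2}<q<1$, then $\alpha(q)>1$. Apply Lemma 4 at powers of two with some $\theta>1$. Almost surely $Q_t<q$ for all large $t$. By (3),

$$\liminf_t\|w_t\|\ge\liminf_t\operatorname{dist}(w_t,\tilde V_{t+1})\ge\rho .$$

This is trivial when $\rho=0$.

Now let $0<\rho<r<1$ and $q=\sqrt{1-r^2}$, so that $\alpha(q)=\log r/\log\rho<1$. By (3), the event $\|w_t\|\le r$ implies $Q_t\ge q$ and is implied by $\langle u,z_t\rangle\ge q$. Apply Lemma 4, and Lemma 5 with $q_0=q+\eta$, at powers of two. Letting $\theta\uparrow\alpha(q)$ and $\eta\downarrow0$ gives the stated number of visits. In particular $\liminf_t\|w_t\|\le\rho$ when $0<\rho<1$. This bound is trivial when $\rho=1$.

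Finally let $\rho=0$ and $\eta>0$. By full support, $w_0+V_1$ passes arbitrarily close to the origin with positive probability. Hence $\Pr(\|P_HO_1z_0\|<\eta)>0$. By Lemma 6 and the conditional Borel–Cantelli lemma, almost surely infinitely many $t$ satisfy both $\|z_t-z_0\|<\eta$ and $\|P_HO_{t+1}z_0\|<\eta$. At these times $\|w_{t+1}\|<2\eta$. ∎

## Supplementary B: Proofs of Theorems 2 and 3 and Corollary 1

We need two further lemmas.

**Lemma 7.** *Let $0\le\theta<\rho$. There is a non-empty open subset $\mathcal O$ of the open unit ball such that, from every $w_0\in\mathcal O$,*

$$\Pr\big(\operatorname{dist}(w_t,\tilde V_{t+1})>\theta\text{ for all }t\ge0\big)\ge\tfrac12 .$$

**Proof:** Take $\theta<\theta'<\rho$. By Theorem 1 there is $t_0$ such that, with probability above $1/2$, the distance exceeds $\theta'$ for all $t\ge t_0$. By the Markov property, some starting point has this property with $t_0=0$.

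The distance equals $\|P_{\tilde W_{t+1}}^\perp X_tz_0\|$. This is 1-Lipschitz in $z_0$, and $z_0$ depends continuously on $w_0$. All sufficiently close starting points therefore have the property with $\theta$ in place of $\theta'$. ∎

The next decomposition parallels a finite-dimensional calculation of Cartis, Massart and Otemissov (2020).

**Lemma 8.** *If $d>d_e$, then almost surely*

$$V_s=V_s'+\{x+\Gamma_sx:x\in\mathbb T\}.$$

*Here $V_s'$ is spanned by $d-d_e$ independent draws from $\mathcal N(0,C')$ on $\mathbb T^\perp$, and $C'$ satisfies Assumption 1 with the same $\rho$. The random linear map $\Gamma_s:\mathbb T\to\mathbb T^\perp$ has full support and is independent of these draws.*

**Proof:** Gaussian regression writes a draw as $h=\xi+B\xi+\zeta$. Here $\xi=P_{\mathbb T}h$, the map $B:\mathbb T\to\mathbb T^\perp$ is linear, and $\zeta\sim\mathcal N(0,C')$ lies in $\mathbb T^\perp$ and is independent of $\xi$.

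For non-zero $y\in\mathbb T^\perp$, the variable $\langle y,\zeta\rangle=\langle y-B^*y,h\rangle$ has positive variance. So $C'$ is injective on $\mathbb T^\perp$. Also $C-C'$ is positive semidefinite of rank $d_e$, so Weyl's inequalities give $\lambda_{j+d_e}\le\lambda_j'\le\lambda_j$. This proves the claim about $C'$.

The $d$ vectors $\xi$ span $\mathbb T$ almost surely. Recombine the draws by an orthogonal matrix depending only on these vectors, so that the first $d-d_e$ have zero $\mathbb T$-component. The recombined vectors $\zeta$ are again independent $\mathcal N(0,C')$ vectors, independent of the $\xi$'s. The first $d-d_e$ recombined draws span $V'_s$. The others span the graph of $\Gamma_s$, which has full support because their $\zeta$-components do. ∎

**Proof of Theorem 2:** Until a section contains a point with $f>0$, the incumbent follows the hit-and-run walk from $0$ with $m=d$. It suffices to examine the sections of that walk, which we still denote by $b_s$ and $\mathbb U_s$.

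(a) Choose $x$ with $F(x)>0$, and $r>\rho$, such that $\|x\|^2+r^2<1$. By Theorem 1, $\|b_{s-1}\|\le r$ infinitely often.

At such a time, suppose that the first draw $h$ is within $\eta$ of $x-P_{\mathbb T}b_{s-1}$. Then $b_{s-1}+h$ is within $\eta$ of $x+P_{\mathbb T}^\perp b_{s-1}$. For a small fixed $\eta$, this point is feasible and has $f>0$. The targets $x-P_{\mathbb T}b_{s-1}$ lie in a compact set, so full support bounds the probability of such a draw below, uniformly. The conditional Borel–Cantelli lemma proves (a).

(b) Take $\tilde V_s=V_s+\mathbb T$. For $g\in\mathbb U_s$ we have $P_{\mathbb T}^\perp g\in b_{s-1}+\tilde V_s$, so

$$R(P_{\mathbb T}g)\ge\|P_{\mathbb T}^\perp g\|\ge\operatorname{dist}(b_{s-1},\tilde V_s). \tag{6}$$

Choose $\theta$ with $\sqrt{1-r_F^2}<\theta<\rho$, and take $\mathcal O$ from Lemma 7. By (6), from any point of $\mathcal O$, with probability at least $1/2$ the objective vanishes on all later sections.

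It remains to enter $\mathcal O$ through a section on which $f=0$. Any $w^\circ\in\mathcal O$ has $\operatorname{dist}(w^\circ,\mathbb T)>\theta$, so $\|P_{\mathbb T}w^\circ\|/\|w^\circ\|<r_F$. Let $V$ be spanned by $w^\circ$ and $d-1$ orthonormal vectors orthogonal to both $w^\circ$ and $\mathbb T$. Then $V$ meets $\mathcal O$, and $P_{\mathbb T}$ has norm less than $r_F$ on $V$. Both properties persist for nearby subspaces. By full support, with positive probability $f=0$ on $\mathbb U_1$ and $b_1\in\mathcal O$.

For the last claim, put

$$D=\inf_s\min_{g\in\mathbb U_s}R(P_{\mathbb T}g),$$

which does not depend on $F$. Almost surely $\|b_{s-1}\|<1$ and $V_s\cap(\mathbb T+\mathbb Rb_{s-1})=\{0\}$. So $\mathbb U_s$ contains no unit vector of $\mathbb T$, and each minimum is positive. By (6) and Theorem 1, their limit inferior is at least $\rho>0$. Hence $D>0$ almost surely. The search fails whenever $D>\sqrt{1-r_F^2}$, and the probability of this tends to one as $r_F\to1$. ∎

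**Proof of Theorem 3:** Call $x$ *reachable* at step $s$ if $x\in P_{\mathbb T}\mathbb U_s$. Write $b_{s-1}=\bar x+w$ with $\bar x\in\mathbb T$ and $w\in\mathbb T^\perp$. By Lemma 8,

$$x\text{ is reachable}\iff\operatorname{dist}\big(w+\Gamma_s(x-\bar x),\,V_s'\big)\le R(x). \tag{7}$$

Suppose that $R(\bar x)>0$. While the effective coordinate stays at $\bar x$, the vector $w/R(\bar x)$ follows the hit-and-run walk in $\mathbb T^\perp$ with covariance $C'$ and $m=d-d_e$. We take $\tilde V_s=V_s'+\Gamma_s\mathbb T$. By (7), every reachable $x$ satisfies

$$R(x)\ge R(\bar x)\operatorname{dist}\big(w/R(\bar x),\tilde V_s\big). \tag{8}$$

(a) Choose $R_1$ with $R_0/\rho<R_1<R(x^\circ)$. Put $\theta=R_0/R_1<\rho$, and take $\mathcal O$ from Lemma 7 for the walk in $\mathbb T^\perp$.

*First iteration.* Choose $r$ with $\|x^\circ\|<r<\sqrt{1-R_1^2}$. If $P_{V_1'}^\perp\Gamma_1$ is $\sqrt{1-r^2}/r$ times an isometry, then by (7) the reachable set is $\{\|x\|\le r\}$. Since $\Gamma_1$ has full support, with positive probability the reachable set contains $x^\circ$ and lies in $\{R\ge R_1\}$. On this event,

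$$R(x_1)\ge R_1\qquad\text{and}\qquad F(x_1)\le F(x^\circ)\le F(x_1)+\epsilon .$$

Any $x$ that could trigger a move from $x_1$ has $F(x)>F(x^\circ)$, and hence $R(x)<R_0\le\theta R(x_1)$. All such $x$ are at distance at least $D_0$ from $x_1$, where $D_0=\sqrt{1-R_0^2}-\sqrt{1-R_1^2}>0$.

*Second iteration.* Write $b_1=x_1+w$. By Lemma 8, with positive probability $w+V_2'$ meets $R(x_1)\mathcal O$ and

$$\operatorname{dist}(\Gamma_2y,V_2')\ge3\|y\|/D_0\qquad\text{for all }y\in\mathbb T .$$

By (7), no move is then triggered. With positive probability the uniform draw places $b_2$ in $x_1+R(x_1)\mathcal O$.

*Later iterations.* By Lemma 7 and (8), with conditional probability at least $1/2$, every point reachable later has $R(x)>\theta R(x_1)$. The effective coordinate then equals $x_1$ for ever.

(b) Fix a time $s_0$ and condition on the past, writing $\bar x=x_{s_0}$. Suppose that some $x$ has $F(x)>F(\bar x)+\epsilon$ and $R(x)>\rho R(\bar x)$. It suffices to show that the effective coordinate almost surely changes after $s_0$.

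Choose $0<\eta<R(x)-\rho R(\bar x)$. By Theorem 1, the stalled walk has $\|w\|\le R(x)-\eta$ infinitely often. This also holds if $R(\bar x)=0$, since then $w=0$. Independently of the past, $\|\Gamma_s\|\le\eta/2$ with fixed positive probability. Almost surely the two events eventually coincide. As $\|x-\bar x\|\le2$, (7) then makes $x$ reachable, and the effective coordinate changes. ∎

**Proof of Corollary 1:** Let $\rho=0$ and $\epsilon>0$. Each move gains more than $\epsilon$, so $x_s$ is eventually constant. Theorem 3(b) gives $F\le F(x_\infty)+\epsilon$ on the open unit ball of $\mathbb T$. Continuity extends this to the closed ball.

Now let $\rho>0$. Choose $r\in(1/2,1)$ with $R_0:=\sqrt{1-r^2}<\rho\sqrt3/2$. Take a continuous $F_0$ with the following properties:

- $F_0(0)=1$, and $F_0\le1$ on $\|x\|\le1/2$;
- $F_0\le0$ on $1/2\le\|x\|\le r$;
- $\max F_0=\epsilon+3$.

Suppose that $\|F-F_0\|_\infty<1/2$. Then the maximum of $F$ on $\{R\ge R_0\}$ is below $3/2$, and it is attained at some $x^\circ$ with $\|x^\circ\|<1/2$. In particular $R_0<\rho R(x^\circ)$. Also $\max F>\epsilon+5/2$. By Theorem 3(a), with positive probability the regret exceeds $\epsilon+1$ at every iteration.

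This proves the remaining direction of (a). These objectives form a non-empty open set, which has positive probability under any prior with full support. This proves (b). ∎
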